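# The Price of Convexity: Sharp Volume Limits for Bézier Reachable Polytopes under Tight Input Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bézier reachable polytope certifies a convex family of trajectories for an $n$-dimensional, fully actuated planning model. With nonlinear drift and input bound $\varepsilon$, the original construction certifies volume $O(\varepsilon^n)$, however long the horizon. We determine how far any convex family of trajectories can improve on this as $\varepsilon\to0$. Along an unforced periodic motion satisfying a curvature condition, and for horizons at least $\varepsilon^{-1/2}$, the optimal volume is $\Theta(\varepsilon^\alpha)$, where $\alpha$ is read off the Jordan form of the monodromy matrix. For Hamiltonian models and the same horizons, volume $\Omega(\varepsilon^{3n/4})$ is attainable along every bounded unforced motion, and this exponent is optimal in the worst case. For the undamped pendulum, $\Theta(\varepsilon^{-5/4})$ convex certificates are necessary and sufficient to swing up a fixed annulus of oscillating states. In each case the optimal order is attained by Bézier polytopes with $2n$ facets.

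## I. Introduction

The decision layer of a control architecture can only select motions that the layers below have certified. Convex certificates are convenient for this purpose, since they can be searched by convex programming. The feasible trajectories of a nonlinear system do not form a convex set, however. When a certificate is small, the designer therefore needs to know whether sharper estimates would enlarge it or whether convexity is the obstacle.

Csomay-Shanklin and Ames [1] certify a planner and tracker by a polytope of Bézier control points, building on [2]. A companion paper applies these polytopes in cluttered environments [3]. To reduce conservatism over long horizons, [1] places reference points along the unforced motion, and it demonstrates the method by swinging up a torque-limited pendulum. Convex inner approximations of flat-output constraints also appear in [4]–[6]. Linearizing along a trajectory and bounding the remainder is standard in reachability analysis [7], convex restriction [8] and zonotope trees [9], and our constructions use this idea. These works prove soundness. To our knowledge, the size of the best possible convex certificate has not been determined.

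The closest structural results address other questions. Reißig [10] gives conditions under which reachable sets are convex, and Liu et al. [11] prove lower bounds for sampling-based reachability. Colonius, Santana and Setti [12] describe reachable sets of periodic linear systems through Floquet spaces. Testing midpoints to obstruct convex descriptions is familiar from mixed-integer representability [13]. We combine a midpoint test with an estimate of Landau–Kolmogorov type [14].

This paper proves three sharp results for a small input bound $\varepsilon$.

- **Periodic motions (Theorem 1).** Consider long-horizon certificates that follow an unforced periodic motion satisfying a curvature condition. Each stable Floquet direction contributes a factor $\varepsilon$ to the optimal volume, and each unstable direction a factor $\varepsilon^{1/2}$. A Jordan block of size $r$ on the unit circle contributes $\varepsilon^{(3r-1)/4}$.
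- **Hamiltonian models (Theorem 2).** Along any bounded unforced motion, chaotic or not, long horizons allow the exponent $n$ of [1] to be lowered to $3n/4$. No smaller exponent holds for all such motions.
- **The pendulum (Theorem 3).** Swinging up an annulus of oscillating states takes $\Theta(\varepsilon^{-5/4})$ convex certificates, against $\Omega(\varepsilon^{-2})$ polytopes of [1]. This lower bound allows arbitrary horizons, curve orders and reference motions.

## II. Background

We use the planning model of [1]:
$$q^{(\gamma)}=f(x)+g(x)u,\qquad x=(q,\dot q,\dots,q^{(\gamma-1)})\in\mathbb R^n,\tag{1}$$
where $q,u\in\mathbb R^m$ and $n=\gamma m$.

**Assumption 1.** The maps $f$ and $g$ are smooth, and $g(x)$ is invertible for every $x$.

A *plan* is a continuous, piecewise $C^1$ curve $x:[0,T]\to\mathbb R^n$ of the form $(q,\dots,q^{(\gamma-1)})$. Plans with a given horizon form a vector space. We write
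$$\partial x=q^{(\gamma)},\qquad e[x]=\partial x-f(x),\qquad u[x]=g(x)^{-1}e[x].$$
A plan is *free* if $u[x]=0$, and $\varphi_t$ denotes the free flow. Norms are Euclidean unless marked otherwise.

In [1, Lemma 1], the tracker's input limit is converted into a budget for the planning input. We call this budget $\varepsilon$ and work in the planning layer throughout.

**Definition 1.** A *certificate* is a convex set $\mathcal K$ of plans on a common interval $[0,T]$, each satisfying $\|u[x](t)\|_\infty\le\varepsilon$ wherever the input is defined. Its forward and backward sets are
$$\mathcal F(\mathcal K)=\{x(T):x\in\mathcal K\},\qquad \mathcal B(\mathcal K)=\{x(0):x\in\mathcal K\}.$$
It *follows* a plan $\bar x$ if at least one of its members stays within $\sqrt\varepsilon$ of $\bar x$ on $[0,T]$.

This covers every sound convex constraint on the coefficients of a linear trajectory parameterization, including constraints with auxiliary variables. Adding state constraints can only restrict the available certificates. Our constructions stay within $\sqrt\varepsilon$ of their reference, so they respect state constraints that the reference meets with that margin.

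**Example 1.** The polytopes of [1] enforce the budget through the majorant
$$\|u\|_\infty\le\big(\|g(x_{\rm ref})^{-1}\|_\infty+L_{\mathcal G}\|x-x_{\rm ref}\|_\infty\big)\big(\|\partial x-f(x_{\rm ref})\|_\infty+L_f\|x-x_{\rm ref}\|_\infty\big),$$
where $L_f$ and $L_{\mathcal G}$ are Lipschitz constants of $f$ and $g^{-1}$ [1, proof of Lemma 3]. Suppose that $L_f>0$ and that the reference points lie in a fixed compact set. Bounding the right side by $\varepsilon$ then forces $x-x_{\rm ref}=O(\varepsilon)$. Refinement lets $x_{\rm ref}$ vary with time, but it is still shared by all plans in the polytope. Hence $\mathcal F$ and $\mathcal B$ have diameter $O(\varepsilon)$ and volume $O(\varepsilon^n)$ for every order, horizon and refinement.

For a fixed horizon, the true reachable set of a point also has diameter $O(\varepsilon)$. Any gain in order must therefore come from long horizons.

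**Problem 1.** Find the largest order of $\operatorname{vol}\mathcal F(\mathcal K)$ as $\varepsilon\to0$, when long horizons and arbitrary certificates are allowed.

Replacing $q(t)$ by $q(T-t)$ gives another model of the form (1), so results for $\mathcal F$ have counterparts for $\mathcal B$. Convexity costs nothing for linear models, so upper bounds need a nonlinearity condition. Along a plan $\bar x$, define
$$L\delta=\partial\delta-Df(\bar x(t))\delta,$$
and let $\Phi(t,s)$ be the transition matrix of $L\xi=0$.

**Definition 2.** A compact set $\Gamma$, invariant under $\varphi_t$ for all $t\in\mathbb R$, is *curved* if, along every free solution $\bar x$ in $\Gamma$, each nonzero solution of $L\xi=0$ satisfies
$$D^2f(\bar x(t))[\xi(t),\xi(t)]\ne0\quad\text{for some }t\in\mathbb R.$$

**Example 2.** Let $\gamma=2$ and $f=f(q)$. Suppose every free solution in $\Gamma$ visits a configuration where $D^2f(q)[v,v]\neq0$ for all $v\ne0$. This condition then holds on an open time interval. The position component of a nonzero $\xi$ cannot vanish on an interval, so $\Gamma$ is curved.

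Throughout, $\varepsilon$ is sufficiently small. The threshold and the positive constants $c,C$ may depend on the model and on fixed compact sets and time steps. They never depend on $T$ or $\mathcal K$, and the constants do not depend on $\varepsilon$.

## III. Bézier Curves and Linearized Chains

A *Bézier plan* is a plan whose $q$ is a polynomial, written in the Bernstein basis. A *Bézier parallelotope* is a set of Bézier plans with control points
$$\mathbf p_0+\sum_{i=1}^ns_i\mathbf p_i,\qquad |s_i|\le1.$$
When its forward set has positive volume, that set is described by $2n$ linear inequalities. The control points are then an affine function of the terminal state, as in [1].

**Property 1 (Density).** Every $C^1$ plan is a $C^1$ limit of Bézier plans with the same initial and terminal states.

*Proof.* Approximate $q^{(\gamma)}$ uniformly by polynomials and integrate from the initial state. Remove the terminal error with a Hermite polynomial of degree $2\gamma-1$, which tends to zero with that error. ∎

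**Definition 3.** Given matrices $M_0,\dots,M_{N-1}$, a *chain* is a sequence $z_0,\dots,z_N$ with
$$\|z_k\|\le\sqrt\varepsilon,\qquad\|w_k\|\le\varepsilon,\qquad w_k\triangleq z_{k+1}-M_kz_k.$$
Let $Z$ be the set of terminal points of chains, and $Z_0$ the set of terminal points of chains with $z_0=0$.

Both sets are compact, convex and symmetric, and both contain the ball of radius $\varepsilon$. The next property follows by rescaling sequences.

**Property 2 (Scaling).** A sequence that meets both bounds up to a factor $C$ ends in $CZ$, and in $CZ_0$ if it starts at zero. Consequently, if matrices $P_k$ and their inverses are uniformly bounded, the coordinate change $z_k\mapsto P_kz_k$ replaces $Z$ and $Z_0$ by sets lying between constant dilates of $P_NZ$ and $P_NZ_0$, respectively.

Now let $\bar x$ be a plan in a fixed compact set. For a fixed step $\tau>0$ and an integer $1\le N\le T/\tau$, put
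$$t_k=T-(N-k)\tau,\qquad M_k=\Phi(t_{k+1},t_k).\tag{2}$$

**Property 3 (Sampling).** If a plan $\delta$ has $\|\delta\|\le\sqrt\varepsilon$ and $\|L\delta\|\le\varepsilon$, then $\delta(T)\in CZ$. Conversely, every point of $Z_0$ equals $\delta(T)$ for a $C^1$ plan with $\delta(0)=0$, $\|\delta\|\le C\sqrt\varepsilon$ and $\|L\delta\|\le C\varepsilon$.

*Proof.* Variation of constants gives $\delta(t_{k+1})-M_k\delta(t_k)=O(\varepsilon)$, which proves the first claim.

For the second, take a chain with $z_0=0$. On $[t_k,t_{k+1}]$, let $\eta_k$ be the polynomial plan of degree at most $2\gamma+1$ with
$$\eta_k(t_k)=0,\qquad \eta_k(t_{k+1})=w_k,\qquad L\eta_k(t_k)=L\eta_k(t_{k+1})=0.$$
These are Hermite conditions with data of size $O(\varepsilon)$, so $\eta_k$ and $L\eta_k$ are $O(\varepsilon)$. Set $\delta=0$ on $[0,t_0]$ and $\delta(t)=\Phi(t,t_k)z_k+\eta_k(t)$ on $[t_k,t_{k+1}]$. Both $\delta$ and $L\delta$ are continuous, so $\delta$ is $C^1$, and it has the stated bounds. ∎

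## IV. Optimal Certificates along Periodic Motions

Let $M$ be a real invertible matrix. Let $n_s$ and $n_u$ count its eigenvalues inside and outside the unit circle, with multiplicity. Let $r_1,\dots,r_b$ be the sizes of its complex Jordan blocks on the unit circle. Define
$$\alpha(M)=n_s+\frac{n_u}2+\sum_{i=1}^b\frac{3r_i-1}4.\tag{3}$$
The goal of this section is the following result.

**Theorem 1.** *Let $\bar x$ be a free solution of period $\tau>0$, possibly constant, whose orbit is curved. Let $\alpha=\alpha(\Phi(\tau,0))$ and $T\ge\varepsilon^{-1/2}$.*

*(a) Every certificate that follows $\bar x$ satisfies $\operatorname{vol}\mathcal F(\mathcal K)\le C\varepsilon^\alpha$.*

*(b) Some Bézier parallelotope is a certificate that follows $\bar x$, with $\mathcal B(\mathcal K)=\{\bar x(0)\}$ and $\operatorname{vol}\mathcal F(\mathcal K)\ge c\varepsilon^\alpha$.*

We first show that a single member near a curved set confines the whole certificate.

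**Lemma 1.** *Let $\Gamma$ be curved. There are constants $\ell,R$ with the following property. If $T\ge\ell$ and a certificate $\mathcal K$ contains a plan $x$ that stays within $\sqrt\varepsilon$ of $\Gamma$, then $\|y(t)-x(t)\|\le R\sqrt\varepsilon$ for all $y\in\mathcal K$ and $t\in[0,T]$.*

*Proof.* Consider initial data $(\bar x(0),\xi(0))\in\Gamma\times\mathbb S^{n-1}$. For $j=1,2,\dots$, the conditions
$$\max_{|t|\le j}\|D^2f(\bar x)[\xi,\xi]\|>1/j$$
define an increasing open cover of this compact set. Hence one of them holds everywhere, and we let $\ell=2j$ for that $j$. The set $\Gamma$ is invariant, and transition matrices along it are uniformly bounded over times at most $\ell$. So there is $\kappa>0$ such that
$$\max_J\|D^2f(\bar x)[\xi,\xi]\|\ge\kappa\max_J\|\xi\|^2\tag{4}$$
for every free $\bar x$ in $\Gamma$, every solution of $L\xi=0$, and every interval $J$ of length $\ell$.

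Let $G$ bound $\|g(z)u\|$ for $\|u\|_\infty\le1$ and $\operatorname{dist}(z,\Gamma)\le2$. Choose $R\ge1$ with $\kappa R^2/4\ge4G+1$, and put $s=R\sqrt\varepsilon\le1$.

Suppose the conclusion fails for some $y$. By convexity we may move $y$ toward $x$ until $\delta=y-x$ has $\max\|\delta\|=s$. Let the maximum occur at $t^*$, and take an interval $J\subset[0,T]$ of length $\ell$ containing $t^*$.

Let $\bar x$ be a free solution in $\Gamma$ with $\|\bar x(t^*)-x(t^*)\|\le\sqrt\varepsilon$. Grönwall's inequality gives $x-\bar x=O(s)$ on $J$. Therefore
$$L\delta=e[y]-e[x]+f(y)-f(x)-Df(\bar x)\delta=O(s^2)\quad\text{on }J.$$
It follows that $\delta=\xi+O(s^2)$ on $J$, where $L\xi=0$ and $\xi(t^*)=\delta(t^*)$.

The three plans $x$, $x+\delta/2$ and $x+\delta$ lie in $\mathcal K$, so each has $\|e\|\le G\varepsilon$. The linear operator $\partial$ cancels in the second difference of their residuals $e$. By continuity, at every time in $J$,
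$$4G\varepsilon\ge\|f(x)-2f(x+\delta/2)+f(x+\delta)\|\ge\tfrac14\|D^2f(\bar x)[\xi,\xi]\|-Cs^3.$$
Maximize over $J$, use (4), and divide by $\varepsilon$. This gives $4G\ge4G+1-CR^3\sqrt\varepsilon$, which is false for small $\varepsilon$. ∎

Next we compute the size of the chain sets for a constant matrix.

**Lemma 2.** *Fix $a>0$ and an invertible matrix $M$, and let $M_k=M$ for all $k$.*

*(a) Suppose $M=I+S$ on $\mathbb R^r$ or $\mathbb C^r$, where $S(z^{(0)},\dots,z^{(r-1)})=(z^{(1)},\dots,z^{(r-1)},0)$. If $N\ge a\varepsilon^{-1/(2r)}$, then*
$$cQ_r\subset Z_0\subset Z\subset CQ_r,\qquad Q_r\triangleq\{z:|z^{(j)}|\le\varepsilon^{\frac12+\frac j{2r}},\ 0\le j<r\}.$$

*(b) For any real $M$, if $N\ge a\varepsilon^{-1/2}$, then $c\varepsilon^{\alpha(M)}\le\operatorname{vol}Z_0\le\operatorname{vol}Z\le C\varepsilon^{\alpha(M)}$.*

*Proof.* (a) Let $h=\lfloor(a/r)\varepsilon^{-1/(2r)}\rfloor$, so that $rh\le N$ and $h^r=\Theta(\varepsilon^{-1/2})$. To a vector $z$, associate the polynomial
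$$P(s)=\sum_{j<r}\binom sjz^{(j)}.$$
Then $P(k)=(M^kz)^{(0)}$ for every integer $k$, and $z^{(j)}=\Delta^jP(0)$, where $\Delta$ is the forward difference. We will use that a $j$th difference at $s$ is an average of the $j$th derivative over $[s,s+j]$.

Suppose that $z$ ends a chain. For $0\le k\le N$,
$$M^{-k}z=z_{N-k}+\sum_{i=1}^kM^{-i}w_{N-k+i-1}.$$
Since $\|M^{-i}\|\le Ci^{r-1}$, we get $|P(-k)|\le\sqrt\varepsilon+C\varepsilon k^r$. Thus $P=O(\sqrt\varepsilon)$ at the $r$ points $0,-h,\dots,-(r-1)h$. Lagrange interpolation yields
$$\Big|\frac{d^jP}{ds^j}(s)\Big|\le C\sqrt\varepsilon\,h^{-j}\qquad(|s|\le h,\ 0\le j\le r).\tag{5}$$
Hence $|z^{(j)}|\le C\sqrt\varepsilon h^{-j}$, that is, $z\in CQ_r$.

Conversely, if $z\in Q_r$, then (5) follows from the definition of $P$. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[0,\infty)$. The function $\psi(s)=\chi(s/h)P(s)$ obeys the bounds (5) for all $s\le h$. Define
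$$z_k^{(j)}=\Delta^j\psi(k-N).$$
Then $z_0=0$, $z_N=z$ and $z_k=O(\sqrt\varepsilon)$. Only the last component of $w_k$ can be nonzero, and it equals
$$\Delta^r\psi(k-N)=O(\sqrt\varepsilon h^{-r})=O(\varepsilon).$$
Thus $z\in CZ_0$.

(b) By Property 2 and the real Jordan form, we may treat the blocks separately and multiply their volumes. Each block is similar to $\lambda(I+S)$ on $\mathbb R^r$ or $\mathbb C^r$. A block on $\mathbb C^r$ stands for a conjugate pair and contributes twice the exponent computed below. Write $M$ for the block.

*Case $|\lambda|<1$.* Here $\|M^N\|\le C\sqrt\varepsilon$ and $\sum_k\|M^k\|<\infty$, so every chain ends at a point of size $O(\varepsilon)$. Since $Z_0$ contains the $\varepsilon$-ball, the exponent is $r$.

*Case $|\lambda|>1$.* The set $Z$ lies in the $\sqrt\varepsilon$-ball. For $z$ in that ball, take $z_0=0$ and $z_k=M^{k-N}z$ for $k\ge1$. All these points are $O(\sqrt\varepsilon)$, and the only error is $w_0=M^{1-N}z=O(\varepsilon)$. Thus $z\in CZ_0$, and the exponent is $r/2$.

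*Case $|\lambda|=1$.* Replacing $z_k$ by $\lambda^{N-k}z_k$ reduces to (a). The exponent is
$$\sum_{j<r}\Big(\frac12+\frac j{2r}\Big)=\frac{3r-1}4.\qquad∎$$

The last lemma turns chains into certificates for the nonlinear model. It needs neither periodicity nor curvature.

**Lemma 3.** *Fix a compact set $X$ and a step $\tau$. There is $\sigma>0$ with the following property. Let $\bar x$ be a $C^1$ plan in $X$ with $\|u[\bar x]\|_\infty\le\varepsilon/2$, and define $Z_0$ using (2). Then some Bézier parallelotope $\mathcal K$ is a certificate, all its plans stay within $\sqrt\varepsilon$ of $\bar x$, and*
$$\mathcal B(\mathcal K)=\{\bar x(0)\},\qquad\mathcal F(\mathcal K)\supset\bar x(T)+\sigma Z_0.$$

*Proof.* As in Auerbach's lemma, choose $v_1,\dots,v_n\in Z_0$ to maximize $|\det(v_1,\dots,v_n)|$. By Cramer's rule,
$$Z_0\subset\Big\{\sum_i s_iv_i:|s_i|\le1\Big\}.$$
Let $\delta_i$ be the plan that Property 3 provides for $v_i$. By Property 1, choose Bézier plans $\tilde x$ and $\tilde\delta_i$ within $\varepsilon^2$ of $\bar x$ and $\delta_i$ in $C^1$, with the same endpoint states. Raise them to a common order and set
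$$\mathcal K=\Big\{\tilde x+\sigma\sum_is_i\tilde\delta_i:|s_i|\le1\Big\},\qquad0<\sigma\le1.$$
The claims about endpoints hold by construction.

For $y\in\mathcal K$, the difference $d=y-\bar x$ satisfies $\|d\|\le C(\sigma\sqrt\varepsilon+\varepsilon^2)$ and $\|Ld\|\le C(\sigma\varepsilon+\varepsilon^2)$. Taylor's theorem gives $e[y]-e[\bar x]=Ld+O(\|d\|^2)$. Therefore
$$u[y]-u[\bar x]=g(y)^{-1}(e[y]-e[\bar x])+\big(g(y)^{-1}-g(\bar x)^{-1}\big)e[\bar x]=O(\sigma\varepsilon+\varepsilon^{3/2}),$$
with constants independent of $\sigma$. A small fixed $\sigma$ gives $\|u[y]\|_\infty\le\varepsilon$ and $\|d\|\le\sqrt\varepsilon$. ∎

*Proof of Theorem 1.* Use (2) with the period as the step and $N=\lfloor T/\tau\rfloor$. Then $0\le t_0<\tau$, and
$$M_k=\Phi(t_0,0)\,\Phi(\tau,0)\,\Phi(t_0,0)^{-1}\quad\text{for every }k.$$
By Property 2 and Lemma 2(b), both $Z$ and $Z_0$ have volume $\Theta(\varepsilon^\alpha)$. Lemma 3 now proves (b).

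For (a), let $y\in\mathcal K$ and $d=y-\bar x$. Lemma 1 gives $\|d\|\le(R+1)\sqrt\varepsilon$, so
$$Ld=e[y]+O(\|d\|^2)=O(\varepsilon).$$
Property 3, applied to a constant multiple of $d$, gives $\mathcal F(\mathcal K)\subset\bar x(T)+CZ$. ∎

Formula (3) gives $\alpha\le n-\frac12$ unless every multiplier lies inside the unit circle. Among the motions covered by Theorem 1, the bound $O(\varepsilon^n)$ of Example 1 can thus be beaten everywhere except at exponentially stable equilibria.

**Remark 1 (Curve order).** If $f$ is real analytic, the single curves in Theorem 1(b) and in Theorem 2 below can be replaced by Bézier splines with $O(T)$ segments of order $O(\log(1/\varepsilon))$. On each step, the free reference and the plans $\delta_i$ extend holomorphically, with uniform bounds, to a complex neighborhood of fixed radius. Their polynomial approximations therefore converge geometrically [15, Ch. 8]. Apply the proof of Property 1 on each step to reach accuracy $\varepsilon^2$, merging $[0,t_0]$ into the first step for $\bar x$. The rest of Lemma 3 is unchanged.

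## V. Conservative Planning Models

Call (1) *Hamiltonian* if a diffeomorphism of $\mathbb R^n$ carries its free flow to a canonical Hamiltonian flow. Frictionless mechanical systems are examples, through the Legendre transform. For these models there is a guarantee that needs no spectral information.

**Theorem 2.** *Let (1) be Hamiltonian and let $X$ be compact. For every free plan $\bar x$ in $X$ with $T\ge\varepsilon^{-1/2}$, some Bézier parallelotope is a certificate that follows $\bar x$, with $\mathcal B(\mathcal K)=\{\bar x(0)\}$ and*
$$\operatorname{vol}\mathcal F(\mathcal K)\ge c\,\varepsilon^{3n/4}.$$
*For every even $n$, there are a Hamiltonian model and a bounded free motion such that every certificate following it for $T\ge\varepsilon^{-1/2}$ has $\operatorname{vol}\mathcal F(\mathcal K)\le C\varepsilon^{3n/4}$.*

The proof transports an ellipsoid along the motion. An axis that grows beyond $\sqrt\varepsilon$ must be cut back. Its symplectic partner is then shorter than $\varepsilon$, so the input can lengthen the partner and restore the lost volume. Let $\mathbb B$ denote the closed unit ball.

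**Lemma 4.** *For every symplectic matrix $W$ and every $\beta\ge1$, there is a symplectic matrix $\widehat W$ with $\|\widehat W\|\le\beta$ and $\widehat W\mathbb B\subset W\mathbb B+\beta^{-1}\mathbb B$.*

*Proof.* The Euler decomposition [16] writes $W=U\operatorname{diag}(D,D^{-1})V$, where $U,V$ are orthogonal and symplectic and $D$ is diagonal with entries at least $1$. Let $\widehat D$ have diagonal entries $\min(D_{ii},\beta)$, and put $\widehat W=U\operatorname{diag}(\widehat D,\widehat D^{-1})$. This matrix is symplectic and has norm at most $\beta$.

Each diagonal entry of $\operatorname{diag}(\widehat D,\widehat D^{-1})$ is either at most the corresponding entry of $\operatorname{diag}(D,D^{-1})$ or equal to $\beta^{-1}$. Splitting a vector of $\mathbb B$ into these two groups of coordinates gives the inclusion. ∎

*Proof of Theorem 2.* Use (2) with $\tau=1$ and $N=\lfloor T\rfloor$. By Property 2, we may pass to canonical coordinates, in which every $M_k$ is symplectic. Let $\beta=\varepsilon^{-1/4}$ and $W_0=I$, and obtain $W_{k+1}$ by applying Lemma 4 to $M_kW_k$. The ellipsoids $\mathcal E_k=\varepsilon^{3/4}W_k\mathbb B$ satisfy
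$$\mathcal E_k\subset\sqrt\varepsilon\,\mathbb B,\qquad \mathcal E_{k+1}\subset M_k\mathcal E_k+\varepsilon\mathbb B,\qquad\operatorname{vol}\mathcal E_k=\varepsilon^{3n/4}\operatorname{vol}\mathbb B.$$
Choosing predecessors backward in time shows that every $z\in\mathcal E_N$ ends a chain $(z_k)$. The sequence $(k/N)z_k$ starts at zero and ends at $z$. Its errors are
$$\frac{kw_k+z_{k+1}}N=O\Big(\varepsilon+\frac{\sqrt\varepsilon}N\Big)=O(\varepsilon).$$
Hence $\mathcal E_N\subset CZ_0$, and Lemma 3 gives the certificate.

For sharpness, take $\ddot q_i=q_i+q_i^2+u_i$ for $i=1,\dots,n/2$, with $\bar x=0$. The origin is curved by Example 2, and $n_s=n_u=n/2$. Theorem 1(a) applies with $\alpha=3n/4$. ∎

**Remark 2.** Volume preservation alone does not give Theorem 2. For $\gamma=1$, the field
$$f(x)=(-x_1+x_2^2,\ -x_2+x_3^2,\ 2x_3+x_1^2)$$
is divergence-free and the origin is curved. Its exponent is $\alpha=5/2$, which exceeds $3n/4=9/4$.

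## VI. Results for the Pendulum

### A. Swing-Up

Consider
$$\ddot q=-\sin q+u,\qquad H=\tfrac12\dot q^2+1-\cos q.$$
Let $\mathcal O=\{|q|<\pi,\ 0<H<2\}$ be the region of oscillation. Fix $0<E_1<E_2<2$, and let $\mathcal A$ be the annulus in $\mathcal O$ where $E_1\le H\le E_2$.

The frequency $\omega$ of a free oscillation satisfies
$$\frac{2\pi}\omega=4\int_0^{\pi/2}\Big(1-\frac H2\sin^2s\Big)^{-1/2}ds,$$
so $d\omega/dH<0$. Let $\theta\in\mathbb R/2\pi\mathbb Z$ be $\omega$ times the time since the turning point with $q>0$. Then $\Lambda=(\theta,\omega)$ is a smooth coordinate system on $\mathcal O$. On compact subsets, plans with $|u|\le\varepsilon$ satisfy
$$\dot\theta=\omega+O(\varepsilon),\qquad\dot\omega=O(\varepsilon),\tag{6}$$
and the error terms vanish for free plans. Measuring angle differences on the circle, define the metric
$$\rho(x,y)=\max\Big\{\frac{|\theta(x)-\theta(y)|}{\varepsilon^{1/2}},\ \frac{|\omega(x)-\omega(y)|}{\varepsilon^{3/4}}\Big\}.$$
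A $\rho$-ball of fixed radius centered in $\mathcal A$ has area $\Theta(\varepsilon^{5/4})$. Time reversal acts on states by $(q,\dot q)\mapsto(q,-\dot q)$. It preserves $\rho$, the annulus $\mathcal A$ and the upright state $(\pi,0)$.

**Theorem 3.** *(a) Let $\mathcal K$ be a certificate such that either $\mathcal B(\mathcal K)$ is a single point or $T\ge\varepsilon^{-1/4}$. If $a\in\mathcal F(\mathcal K)\cap\mathcal A$, then $\mathcal F(\mathcal K)$ lies in the $\rho$-ball of radius $C$ about $a$. In particular, it has area $O(\varepsilon^{5/4})$. The same holds with $\mathcal F$ and $\mathcal B$ exchanged.*

*(b) The least number of certificates, of arbitrary horizons, whose plans all end at $(\pi,0)$ and whose backward sets cover $\mathcal A$ is $\Theta(\varepsilon^{-5/4})$. Bézier parallelotopes attain this order. The order is unchanged if the goal is enlarged to $\{H\ge E_3\}$ for a fixed $E_3\in(E_2,2]$.*

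By Example 1, the same task takes $\Omega(\varepsilon^{-2})$ polytopes of [1].

Let $X$ be the closed $1$-neighborhood of $\mathcal O$, and let $N=\lceil\varepsilon^{-1/4}\rceil$. The construction uses two lemmas.

**Lemma 5.** *There is $c_0>0$ with the following property. Let $\bar x$ be a $C^1$ plan in $X$ with $|u[\bar x]|\le\varepsilon/2$ that is free during its last $N$ time units and ends at $a\in\mathcal A$. Then some Bézier parallelotope is a certificate with backward set $\{\bar x(0)\}$ whose forward set contains the $\rho$-ball of radius $c_0$ about $a$.*

*Proof.* Use (2) with $\tau=1$. In the coordinates $\Lambda$, the free time-one map has derivative $I+S$ with $r=2$. Property 2, Lemma 2(a) and Lemma 3 give a certificate with
$$\mathcal F(\mathcal K)\supset a+c\,D\Lambda(a)^{-1}Q_2.$$
If $\rho(x,a)\le c/2$, then $\|x-a\|=O(\sqrt\varepsilon)$, and so
$$D\Lambda(a)(x-a)=\Lambda(x)-\Lambda(a)+O(\varepsilon)\in cQ_2.$$
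Take $c_0=c/2$. ∎

The second lemma is an instance of the classical principle that recurrence gives controllability [17].

**Lemma 6.** *Any point of $\mathcal O\cup\{(\pi,0)\}$ can be joined to any other by a $C^1$ plan in $X$ whose input is bounded by $\varepsilon/2$ and vanishes at both ends.*

*Proof.* Such plans can be concatenated. Every point $z$ of the set lies on a periodic, possibly constant, free solution. Given $z',z''$ near $z$, add to one period the quintic polynomial that moves the endpoint states to $z',z''$ and keeps $\ddot q=-\sin q$ at both ends. This polynomial tends to zero in $C^2$ as $z',z''\to z$. So all pairs in some neighborhood of $z$ can be joined.

Mutual reachability is therefore an equivalence relation with relatively open classes. The set $\mathcal O\cup\{(\pi,0)\}$ is connected, so there is only one class. ∎

*Proof of Theorem 3.* (a) Put $h=\varepsilon^{-1/4}$. If $T<h$, extend all plans backward by the free solution through their common initial state. The result is again a certificate, so we may assume $T\ge h$. Restrict all plans to $[T-h,T]$.

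Let $x\in\mathcal K$ end at $a$. Since $|\dot H|=|u\dot q|\le2\varepsilon$ while $H\le2$, the plan $x$ stays in a fixed compact invariant annulus $\Gamma\subset\mathcal O$. Every oscillation visits a configuration with $\sin q\ne0$, so $\Gamma$ is curved by Example 2. By Lemma 1, every $y\in\mathcal K$ stays within $R\sqrt\varepsilon$ of $x$.

Let $\tilde\theta$ and $\tilde\omega$ be the differences between the coordinates of $y$ and $x$, taking the representative $\tilde\theta=O(\sqrt\varepsilon)$. Integrating (6) gives
$$\tilde\theta(T)-\tilde\theta(T-h)=h\,\tilde\omega(T)+O(\varepsilon h^2).$$
Hence
$$|\tilde\omega(T)|\le C\Big(\frac{\sqrt\varepsilon}h+\varepsilon h\Big)=O(\varepsilon^{3/4}),$$
which proves $\rho(y(T),a)\le C$. Time reversal gives the backward statement.

(b) A plan from $\mathcal A$ to $\{H\ge E_3\}$ takes time at least $(E_3-E_2)/(2\varepsilon)\ge h$. By (a), each certificate covers area $O(\varepsilon^{5/4})$ of $\mathcal A$. This proves the lower bound for both goals.

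For the upper bound, cover $\mathcal A$ by $O(\varepsilon^{-5/4})$ $\rho$-balls of radius $c_0$ with centers $a_i\in\mathcal A$. Use Lemma 6 to join $(\pi,0)$ to $\varphi_{-N}(a_i)$, and continue freely for time $N$. Lemma 5 gives certificates that start at $(\pi,0)$ and whose forward sets cover $\mathcal A$. Reversing time completes the proof. ∎

### B. Graph Search

The decision layer in [1] samples states uniformly and draws an edge $v\to v'$ when $\mathcal F(v)\cap\mathcal B(v')\ne\emptyset$. We study this rule for certificates built around the unforced motion.

Fix a horizon $T$, which may depend on $\varepsilon$. Assign to each $v\in\mathcal A$ two certificates of that horizon:

- one whose plans start at $v$, with forward set $\mathcal F(v)\ni\varphi_T(v)$;
- one whose plans end at $v$, with backward set $\mathcal B(v)\ni\varphi_{-T}(v)$.

**Corollary 1.** *Draw $\nu$ vertices independently and uniformly from $\mathcal A$.*

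*(a) For every such horizon and assignment, the first vertex has an edge to another vertex with probability at most $C\nu\varepsilon^{5/4}$. For assignments that use the polytopes of Example 1, the probability is at most $C\nu\varepsilon^2$.*

*(b) For $T=N$, there is an assignment of Bézier parallelotopes under which $\nu\ge C\varepsilon^{-5/4}\log(1/\varepsilon)$ vertices give a strongly connected graph with probability at least $1-\varepsilon$.*

*Proof.* (a) By Theorem 3(a), an edge $v\to v'$ forces $\rho(\varphi_Tv,\varphi_{-T}v')\le C$. The free flow preserves $\mathcal A$ and area, so $\varphi_{-T}v'$ is uniform on $\mathcal A$. This event thus has probability $O(\varepsilon^{5/4})$. For the polytopes of Example 1, an edge forces $\|\varphi_Tv-\varphi_{-T}v'\|\le C\varepsilon$, which has probability $O(\varepsilon^2)$. Take a union bound over $v'$.

(b) Apply Lemma 5 and its time reversal to free plans of length $T$. Since $T\varepsilon^{3/4}\le2\sqrt\varepsilon$, the maps $\varphi_{\pm T}$ are $3$-Lipschitz in $\rho$. There is therefore an edge $v\to v'$ whenever
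$$\rho(\varphi_{2T}v,v')\le c_0/3.\tag{7}$$
Let $\mu=c_0/33$. Using a grid in $(\theta,\omega)$, partition $\mathcal A$ into $O(\varepsilon^{-5/4})$ cells of $\rho$-diameter at most $\mu$ and area at least $c\varepsilon^{5/4}$. By a union bound, every cell contains a vertex with probability at least $1-\varepsilon$. Assume that this happens.

Given vertices $v,v'$, we build points $y_0=v,\dots,y_J=v'$ in $\mathcal A$. Interpolate $\omega$ linearly in $j$, and set
$$\theta(y_{j+1})=\theta(y_j)+2T\omega(y_j)+d/J,$$
with $d\in[-\pi,\pi]$ chosen so that $\theta(y_J)=\theta(v')$. For large $J$ we have $\rho(\varphi_{2T}y_j,y_{j+1})\le\mu$ for every $j$.

Replace each intermediate $y_j$ by a vertex in its cell. Consecutive vertices then satisfy (7), because $9\mu+\mu+\mu=c_0/3$. ∎

## VII. Conclusion

Under a tight input bound, long horizons allow Bézier reachable polytopes to grow by a power of $1/\varepsilon$ before convexity stops them. We found the exact exponent along curved periodic motions, the worst-case exponent $3n/4$ for Hamiltonian models, and the exponent $5/4$ for pendulum swing-up. In these settings, general convex constraints outperform polytopes with $2n$ facets by at most a constant factor.

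The upper bounds concern families that are convex in the planning coordinates and share a horizon. They do not cover feedback funnels, nonlinear trajectory parameterizations or a change of planning model, so further gains would have to come from changes of this kind.
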